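# An averaged Fenchel-Young remainder and a Lipschitz retraction onto optimal transport plans

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlier's remainder in the Fenchel-Young inequality repairs an almost optimal transport plan into a nearby optimal plan, with slightly different marginals. This repair is discontinuous, and we ask whether there is a Lipschitz one. For the quadratic cost on a separable Hilbert space, the answer is yes: the set of all optimal plans is a $(1+\sqrt2)$-Lipschitz retract of the Wasserstein space of all plans. On $\mathbb R^d$, $d\ge2$, no retraction has a constant below $\sqrt2$. The construction minimizes the remainder after averaging it over a range of resolvent parameters. It also gives a Lipschitz Brøndsted-Rockafellar theorem for closed, proximally convex families of functions, and a sharp Lipschitz estimate, for arbitrary marginals with finite second moments, for the Kantorovich dual restricted to smooth and strongly convex potentials.

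**Keywords:** Fenchel-Young inequality, Lipschitz retraction, stability of optimal transport, Brøndsted-Rockafellar theorem, proximal average.

## 1 An averaged Fenchel-Young remainder

Let $E$ be a real Hilbert space and $\Gamma_0(E)$ its set of proper convex lsc functions. We equip $E\times E$ with the norm $\|(x,p)\|^2=\|x\|^2+\|p\|^2$. For $u\in\Gamma_0(E)$ and $z=(x,p)$, set
$$G_u(z):=u(x)+u^*(p)-p\cdot x .$$
By Minty's theorem [15], for each $\lambda>0$ the graph $\operatorname{gr}\partial u$ contains exactly one point $P_u^\lambda(z)=(x_\lambda,p_\lambda)$ such that
$$x_\lambda+\lambda p_\lambda=x+\lambda p,$$
and this point is a Lipschitz function of $x+\lambda p$. Carlier [6, Lemma 1.1] proved that
$$G_u(z)\ge \lambda^{-1}\|x-x_\lambda\|^2. \tag{1.1}$$

In (1.1) and its extensions [4, 7], $u$ is given. In optimal transport, however, $u$ is computed from the data. Our question is whether *one can fit $u$ to $z$, within a prescribed family, so that $P_u^\lambda(z)$ remains Lipschitz in $z$*. We shall see in Section 2 that minimizing either side of (1.1) in $u$ fails. Instead, we fix $M>1$ and minimize
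$$G_u^M(z):=\frac12\int_{1/M}^{M}\frac{\|x-x_\lambda\|^2}{\lambda}\,\frac{d\lambda}{\lambda}.$$

We need two facts from Moreau [16] about the envelopes $u_\lambda(w):=\min_y\{u(y)+\frac1{2\lambda}\|w-y\|^2\}$. First,
$$u_\lambda(y+\lambda q)=u(y)+\tfrac\lambda2\|q\|^2,\qquad \nabla u_\lambda(y+\lambda q)=q\qquad\text{for }(y,q)\in\operatorname{gr}\partial u. \tag{1.2}$$
Second, $u\mapsto u_\lambda$ is a bijection from $\Gamma_0(E)$ onto the set of continuous $f:E\to\mathbb R$ such that $f$ and $\frac1{2\lambda}\|\cdot\|^2-f$ are convex. For $\lambda=1$ we call this convex set $\mathcal F(E)$. Convex combinations in $\mathcal F(E)$ correspond to proximal averages [3] in $\Gamma_0(E)$.

Once $u$ and $z$ are given, we write
$$z_-=(x_-,p_-):=P_u^{1/M}(z),\qquad z_+=(x_+,p_+):=P_u^{M}(z),\qquad w_\pm:=x_\pm+p_\pm .$$

**Lemma 1.1** (The averaged remainder). *Let $u\in\Gamma_0(E)$, $f=u_1$ and $z=(x,p)$. Then*
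$$G_u^M(z)=u_{1/M}(x+p/M)-u_M(x+Mp)+\tfrac12(M-1/M)\|p\|^2 . \tag{1.3}$$
*There is a quadratic function $Q_z$, independent of $u$, such that*
$$G_u^M(z)=\max_{(w,w')\in E\times E}\{f(w)-f(w')-Q_z(w,w')\}. \tag{1.4}$$
*The function in braces is $\frac1{M-1}$-strongly concave and is maximal at $(w_-,w_+)$. Moreover,*
$$\frac{M-1}{2(M^2+1)}\big(\|z_--z\|^2+\|z_+-z\|^2\big)\le G_u^M(z)\le G_u(z). \tag{1.5}$$

*Proof.* We start with the classical differentiation of an envelope in its parameter (see [1, Section 3.1]). Put
$$e(\lambda):=\min_y\Big\{u(y)-p\cdot y+\frac{\|y-x\|^2}{2\lambda}\Big\}=u_\lambda(x+\lambda p)-p\cdot x-\frac\lambda2\|p\|^2 .$$
The minimum is attained at $x_\lambda$. As a function of $1/\lambda$, $e$ is finite and concave, with supergradient $\frac12\|x-x_\lambda\|^2$. Hence $G_u^M(z)=e(1/M)-e(M)$, which is (1.3). The bounds $-u^*(p)\le e\le u(x)-p\cdot x$ give $G_u^M\le G_u$.

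For $\lambda\ne1$, (1.2) shows that $x_\lambda+p_\lambda$ is a critical point of
$$w\mapsto f(w)-\frac{\|w-x-\lambda p\|^2}{2(1-\lambda)},$$
with critical value $u_\lambda(x+\lambda p)$. This function is $\frac1{M-1}$-strongly concave for $\lambda=1/M$ and $\frac1{M-1}$-strongly convex for $\lambda=M$. So (1.3) gives (1.4) with
$$Q_z(w,w'):=\frac{\|w-x-p/M\|^2}{2(1-1/M)}+\frac{\|w'-x-Mp\|^2}{2(M-1)}-\frac12\Big(M-\frac1M\Big)\|p\|^2 .$$

The function in braces in (1.4) vanishes at $w=w'=x+p$. By strong concavity,
$$G_u^M(z)\ge\frac{\|w_--x-p\|^2+\|w_+-x-p\|^2}{2(M-1)} .$$
Finally, $z_--z$ has the form $(q,-Mq)$ and $z_+-z$ has the form $(-Mq',q')$. Thus $\|w_\pm-x-p\|^2=\frac{(M-1)^2}{M^2+1}\|z_\pm-z\|^2$, which proves (1.5). $\square$

Call a nonempty family $\mathcal U\subset\Gamma_0(E)$ *admissible* if the set $\{u_1:u\in\mathcal U\}$ is convex, stable under addition of constants, and closed in $\mathcal F(E)$ for the topology of pointwise convergence. By (1.4), minimizing $G_u^M(z)$ over such a family is a convex problem in $u_1$. All our upper bounds come from the following inequality.

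**Proposition 1.2.** *Let $\mathcal U$ be admissible. For every $z\in E\times E$, the function $u\mapsto G_u^M(z)$ attains its minimum on $\mathcal U$, and the points $z_\pm$ do not depend on the minimizer. If $\tilde z_\pm$ are obtained in the same way from $\tilde z$, then*
$$(x_--\tilde x_-)\cdot(w_--\tilde w_-)+(p_+-\tilde p_+)\cdot(w_+-\tilde w_+)\ge0 . \tag{1.6}$$

*Proof.* Denote the right-hand side of (1.4) by $\ell(f)$. Take a minimizing sequence of envelopes $f_n$ with $f_n(0)=0$. By (1.5) the associated points $z_+$ are bounded. Since $\nabla f_n(w_+)=p_+$ and $\nabla f_n$ is $1$-Lipschitz, there is a constant $C$ such that
$$|f_n(w)|\le C\|w\|+\tfrac12\|w\|^2\qquad\text{for all } n,\ w .$$
By Tychonoff's theorem, a subnet converges pointwise to some $f$. Both $f$ and $\frac12\|\cdot\|^2-f$ are convex, and $f$ is locally bounded, hence continuous. Thus $f\in\mathcal F(E)$, and $f$ is the envelope of a member of $\mathcal U$. It minimizes $\ell$, because $\ell$ is a supremum of functionals that are continuous for pointwise convergence.

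Now let $f$ be any minimizer and $g$ any other envelope from the family. Put
$$\psi(w,w'):=(g-f)(w)-(g-f)(w').$$
For $t\in[0,1]$, let $W^t$ be the maximizer in (1.4) for $f+t(g-f)$, so that $W^0=(w_-,w_+)$. Minimality and strong concavity give
$$\ell(f)\le\ell(f+t(g-f))\le\ell(f)-\frac{\|W^t-W^0\|^2}{2(M-1)}+t\,\psi(W^t).$$
In particular $\psi(W^t)\ge0$ for $t>0$. Since $\psi$ has at most quadratic growth, the same inequality gives $W^t\to W^0$ as $t\to0$. By continuity,
$$(g-f)(w_-)\ge(g-f)(w_+). \tag{1.7}$$

Let $\tilde f$ be a minimizer for $\tilde z$, and set $D_\pm:=(\tilde f-f)(w_\pm)-(\tilde f-f)(\tilde w_\pm)$. Apply (1.7) at $z$ with $g=\tilde f$, and at $\tilde z$ with $g=f$. The sum of the two inequalities is $D_-\ge D_+$. We have $\nabla f(w_\pm)=p_\pm$ and $\nabla\tilde f(\tilde w_\pm)=\tilde p_\pm$, so convexity of $f$ and $\tilde f$ gives
$$D_+\ge-(p_+-\tilde p_+)\cdot(w_+-\tilde w_+).$$
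Since both gradients are $1$-Lipschitz,
$$D_-\le-(p_--\tilde p_-)\cdot(w_--\tilde w_-)+\|w_--\tilde w_-\|^2=(x_--\tilde x_-)\cdot(w_--\tilde w_-).$$
This proves (1.6) for any choice of minimizers.

When $z=\tilde z$, (1.6) reads $(1-M)(\|x_--\tilde x_-\|^2+\|p_+-\tilde p_+\|^2)\ge0$. It follows that $z_\pm=\tilde z_\pm$. $\square$

We shall use the linear isomorphism
$$\Lambda(x,p):=\Big(\frac{Mx+p}{M+1},\ \frac{x+Mp}{M+1}\Big),$$
which has norm at most $1$. From now on, $\kappa:=1+\sqrt2$.

**Corollary 1.3.** *For $M=\kappa$, the points of Proposition 1.2 satisfy*
$$\|z_--\tilde z_-\|^2+\|z_+-\tilde z_+\|^2\le2\kappa^2\|\Lambda(z-\tilde z)\|^2, \tag{1.8}$$
$$\|z_--z\|^2+\|z_+-z\|^2\le4\kappa\inf_{u\in\mathcal U}G_u(z). \tag{1.9}$$

*Proof.* Since $\kappa^2-2\kappa=1$, all $\xi,\eta\in E$ satisfy
$$\|\xi\|^2+\|\eta\|^2=\|\kappa\xi+\eta\|^2-2\kappa\,\xi\cdot(\xi+\eta).$$
Apply this to $(x_--\tilde x_-,\,p_--\tilde p_-)$ and to $(p_+-\tilde p_+,\,x_+-\tilde x_+)$, add, and use (1.6). Because $\kappa x_-+p_-=\kappa x+p$ and $x_++\kappa p_+=x+\kappa p$, the resulting bound is $(\kappa+1)^2\|\Lambda(z-\tilde z)\|^2$. This is (1.8), as $(\kappa+1)^2=2\kappa^2$. Inequality (1.9) follows from (1.5), minimality, and $\kappa^2+1=2\kappa(\kappa-1)$. $\square$

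## 2 Stable repair of transport plans

Let $(H,|\cdot|)$ be a separable Hilbert space, for instance $\mathbb R^d$. We equip $\mathcal P_2(H)$ and $\mathcal P_2(H\times H)$, the Borel probability measures with finite second moment, with the Wasserstein distance $W_2$. For a plan $\gamma\in\mathcal P_2(H\times H)$, let $\gamma_t$ be its image under $(x,y)\mapsto(1-t)x+ty$. Its marginals are $\gamma_0$ and $\gamma_1$. Define
$$\Delta(\gamma):=\int|x-y|^2d\gamma-W_2^2(\gamma_0,\gamma_1),\qquad \mathcal O:=\{\gamma:\Delta(\gamma)=0\}.$$
A plan belongs to $\mathcal O$ if and only if it is concentrated on $\operatorname{gr}\partial u$ for some $u\in\Gamma_0(H)$ ([1, Theorem 6.1.4] and [19]). If $\operatorname{gr}\partial\bar u$ carries an optimal plan between $\gamma_0$ and $\gamma_1$, then
$$\Delta(\gamma)=2\int G_{\bar u}\,d\gamma . \tag{2.1}$$

The usual stability estimates for optimal plans assume regularity of an optimal map [2, 13] or of a marginal [8, 9]. Those of the second kind are Hölder, and sharp exponents have recently been found [9, 17].

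Carlier's estimate [6, Proposition 2.2] needs neither assumption. By (1.1) and (2.1), the plan $(P^1_{\bar u})_\#\gamma$ is optimal and lies within $\sqrt{\Delta(\gamma)}$ of $\gamma$. But this repair is discontinuous, even on $\mathbb R$. Let $\gamma$ be the product of two measures on $\{0,1\}$, with masses $a$ and $b$ at $0$, both close to $1/2$. The line $x+y=1$ carries about half of the mass. It is sent to $(0,1)$ if $a>b$, and to $(1,0)$ if $a<b$.

Nor can a continuous repair keep both marginals when $\dim H\ge2$. For orthonormal $e_1,e_2$, the uniform measure on the two points $\pm(e_1,e_2+\eta e_1)$ is optimal when $\eta\ge0$. When $\eta<0$, the only optimal plan with its marginals is the opposite matching.

To our knowledge, no Lipschitz retraction onto $\mathcal O$ was known in any dimension $d\ge2$, even with a constant depending on $d$. Our main result gives one with a universal constant.

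**Theorem 2.1.** *Let $M=\kappa=1+\sqrt2$ and $\theta=1/(\kappa+1)$. For every $\gamma\in\mathcal P_2(H\times H)$, the functional $u\mapsto\int G_u^{\kappa}\,d\gamma$ has a minimizer in $\Gamma_0(H)$. The plans*
$$R_-\gamma:=(P_u^{1/\kappa})_\#\gamma,\qquad R_+\gamma:=(P_u^{\kappa})_\#\gamma,\qquad R\gamma:=\tfrac12(R_-\gamma+R_+\gamma)$$
*do not depend on the minimizer, and each of the three maps is a retraction onto $\mathcal O$. For all $\gamma,\tilde\gamma$,*
$$W_2^2(R\gamma,R\tilde\gamma)\le\kappa^2\Big(W_2^2(\gamma_\theta,\tilde\gamma_\theta)+W_2^2(\gamma_{1-\theta},\tilde\gamma_{1-\theta})\Big)\le\kappa^2\,W_2^2(\gamma,\tilde\gamma), \tag{2.2}$$
$$W_2^2(\gamma,R\gamma)\le\kappa\,\Delta(\gamma). \tag{2.3}$$
*The maps $R_\pm$, which do not split atoms, are $(2+\sqrt2)$-Lipschitz.*

We apply Section 1 through the usual lift to random variables.

**Lemma 2.2.** *Let $(\Omega,\mathbb P)$ be a probability space and $E=L^2(\Omega;H)$. There is an admissible family $\{\hat u:u\in\Gamma_0(H)\}\subset\Gamma_0(E)$ such that, for all $Z\in E\times E$, $\lambda>0$ and $M>1$,*
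$$P^\lambda_{\hat u}(Z)=P^\lambda_u\circ Z,\qquad G^M_{\hat u}(Z)=\mathbb E\,G^M_u(Z).$$

*Proof.* If $f=u_1$, then $\hat f(W):=\mathbb Ef(W)$ belongs to $\mathcal F(E)$ and has gradient $\nabla f\circ W$. Let $\hat u$ be the function with envelope $\hat f$. By (1.2), $\operatorname{gr}\partial\hat u$ consists of those $Z\in E\times E$ which lie almost surely in $\operatorname{gr}\partial u$. This gives the first identity, and Fubini's theorem gives the second.

The set of all $\hat f$ is convex and stable under addition of constants. Suppose that a net $\hat f_i$ converges pointwise to $F\in\mathcal F(E)$. The restriction $f$ of $F$ to constant random variables belongs to $\mathcal F(H)$, and $f_i\to f$ pointwise. Therefore $F=\hat f$ on simple random variables, hence everywhere by continuity. $\square$

*Proof of Theorem 2.1.* Apply Lemma 2.2 and Proposition 1.2 to a random variable $Z$ with law $\gamma$. A minimizer $u$ exists, and the maps $P_u^{\kappa^{\pm1}}$ are uniquely determined $\gamma$-a.e. Both $R_-\gamma$ and $R_+\gamma$ are concentrated on the same graph $\operatorname{gr}\partial u$, so they and their average are optimal. By (1.5), minimality and (2.1),
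$$\sum_\pm\int\big|P_u^{\kappa^{\pm1}}(z)-z\big|^2d\gamma\le4\kappa\int G^\kappa_u\,d\gamma\le4\kappa\int G_{\bar u}\,d\gamma=2\kappa\,\Delta(\gamma).$$
This proves (2.3) and shows that the three maps fix every element of $\mathcal O$.

The marginals of $\Lambda_\#\gamma$ are $\gamma_\theta$ and $\gamma_{1-\theta}$. By (1.3), they determine $\int G^\kappa_u\,d\gamma$ up to a term independent of $u$. Moreover, $P_u^{1/\kappa}(z)$ depends only on the first component of $\Lambda z$, and $P_u^\kappa(z)$ only on the second. Hence $R_\pm\gamma$ depend only on $(\gamma_\theta,\gamma_{1-\theta})$.

On one probability space, choose an optimal coupling $(A,\tilde A)$ of $\gamma_\theta,\tilde\gamma_\theta$ and an optimal coupling $(B,\tilde B)$ of $\gamma_{1-\theta},\tilde\gamma_{1-\theta}$. Put $Z=\Lambda^{-1}(A,B)$ and $\tilde Z=\Lambda^{-1}(\tilde A,\tilde B)$. By the preceding paragraph, $Z_\pm$ and $\tilde Z_\pm$ have laws $R_\pm\gamma$ and $R_\pm\tilde\gamma$. Thus (1.8) gives
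$$\sum_\pm W_2^2(R_\pm\gamma,R_\pm\tilde\gamma)\le2\kappa^2\Big(W_2^2(\gamma_\theta,\tilde\gamma_\theta)+W_2^2(\gamma_{1-\theta},\tilde\gamma_{1-\theta})\Big).$$
The sum in parentheses is at most $W_2^2(\Lambda_\#\gamma,\Lambda_\#\tilde\gamma)\le W_2^2(\gamma,\tilde\gamma)$. Joint convexity of $W_2^2$ gives (2.2). The last assertion follows from $\sqrt2\,\kappa=2+\sqrt2$. $\square$

*Remark 2.3* (One parameter is not enough). Minimizing the integral of the remainder (1.1) at $\lambda=1$, and then applying $P_u^1$, does not give a Lipschitz map. Take $H=\mathbb R$ and $\gamma$ uniform on $2n$ points $(x_i,y_i)$, with $w_i:=x_i+y_i=i$. The procedure projects $(x_i)$ onto the polyhedron
$$\{\xi\in\mathbb R^{2n}:0\le\xi_{i+1}-\xi_i\le w_{i+1}-w_i\}.$$
Choose $(x_i)$ so that the projection has increments $1,0,1,0,\dots$, with positive multipliers for all $2n-1$ active constraints. These constraints are linearly independent, so they remain active when a small $\eta$ is added to every $y_{2j}$. Then $\xi_{2j}$ moves by $j\eta$ plus a term independent of $j$. For $\eta$ small enough, the output moves by order $n\eta$ in $W_2$, while the input moves by at most $\eta$.

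On $\mathbb R$, monotone rearrangement is a $1$-Lipschitz retraction onto $\mathcal O$. In higher dimensions we have the following lower bound. We do not know the best constant between $\sqrt2$ and $1+\sqrt2$.

**Proposition 2.4.** *If $H=\mathbb R^d$ with $d\ge2$, every $L$-Lipschitz retraction of $\mathcal P_2(H\times H)$ onto $\mathcal O$ has $L\ge\sqrt2$.*

*Proof.* Fix $r\ge3$ and $\eta\in(0,1/2)$. Let $\sigma$ be uniform on the points $(\pm dr\,e_j,0)$, $2\le j\le d$. For small $m>0$, consider the curve
$$(1-m)\sigma+m\,\delta_{((1-t)e_1,\,-te_1)},\qquad 0\le t\le1 .$$
Its endpoints are optimal, being concentrated on the subdifferential of $x\mapsto\max(0,-x_1)$. Its image $\rho^t$ under the retraction is therefore an $L\sqrt{2m}$-Lipschitz curve in $\mathcal O$ with the same endpoints.

Let $B_r$ be the centered ball of radius $r$ in $\mathbb R^{2d}$. The atoms of $\sigma$ are at distance at least $r$ from $B_r$, and $W_2^2(\rho^t,\rho^0)\le2L^2m$. Hence
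$$\rho^t(B_r)\le m(1+2L^2/r^2).$$
The same bound on $W_2$ shows that $\operatorname{spt}\rho^t$ comes within $O(\sqrt m)$ of each atom of $\sigma$, uniformly in $t$. Since this support is monotone, its points $(x,y)\in B_r$ satisfy
$$x\cdot y\ge dr\max_{j\ge2}|y_j|-O(\sqrt m),\qquad\text{and so}\qquad x_1y_1\ge-O(\sqrt m).$$
For $m$ small enough, none of these points has both $x_1>\eta$ and $y_1<-\eta$.

Choose a smooth $h:\mathbb R\to[0,1]$ vanishing on $(-\infty,\eta]$, with $|h'|\le1$ and $h(1)\ge1-2\eta$. Choose a smooth cutoff $0\le\chi\le1$, equal to $1$ on $\overline B_1$ and supported in $B_r$, with $|\nabla\chi|\le2/r$. Then
$$\varphi(x,y):=\chi(x,y)\big(h(x_1)-h(-y_1)\big)$$
satisfies $|\nabla\varphi|\le(1+2/r)\mathbf 1_{B_r}$ on $\operatorname{spt}\rho^t$. By [1, Theorem 8.3.1], $\rho^t$ solves the continuity equation with a velocity of $L^2(\rho^t)$ norm at most $L\sqrt{2m}$ for a.e. $t$. Consequently,
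$$2(1-2\eta)m\le\int\varphi\,d(\rho^0-\rho^1)\le L\sqrt{2m}\,(1+2/r)\sqrt{m(1+2L^2/r^2)} .$$
Divide by $m$, then let $r\to\infty$ and $\eta\to0$. $\square$

## 3 A Brøndsted-Rockafellar theorem for an unknown function

Write $p\in\partial_\varepsilon u(x)$ when $G_u(x,p)\le\varepsilon$. The Brøndsted-Rockafellar theorem [5] places such a pair within $O(\sqrt\varepsilon)$ of $\operatorname{gr}\partial u$. In Hilbert spaces, [6, Theorem 3.1] takes $P_u^\lambda(x,p)$ as the nearby point, which requires knowing $u$. If we only know a family containing $u$, and accept an exact subgradient of any member of that family, a single Lipschitz map suffices.

**Theorem 3.1.** *Let $E$ be a Hilbert space and $\mathcal U\subset\Gamma_0(E)$ an admissible family. There is a $(2+\sqrt2)$-Lipschitz retraction*
$$\mathcal R:E\times E\to\bigcup_{u\in\mathcal U}\operatorname{gr}\partial u$$
*such that $\|\mathcal R(x,p)-(x,p)\|^2\le4\kappa\varepsilon$ whenever $p\in\partial_\varepsilon u(x)$ for some $u\in\mathcal U$.*

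*Proof.* Take $M=\kappa$ and $\mathcal R(z):=z_+$, and apply Corollary 1.3. $\square$

One application concerns optimal alignment under a group action. The optimal group element may jump or fail to exist, but the set of aligned pairs is always a Lipschitz retract.

**Corollary 3.2.** *Let $K$ be any group of linear isometries of a Hilbert space $E$. The set*
$$\mathcal A:=\{(x,p):\|x-p\|\le\|gx-p\|\ \text{ for all }g\in K\}$$
*is the image of a $(2+\sqrt2)$-Lipschitz retraction $\mathcal R$ of $E\times E$ satisfying*
$$\|\mathcal R(x,p)-(x,p)\|^2\le2\kappa\Big(\|x-p\|^2-\inf_{g\in K}\|gx-p\|^2\Big).$$

*Proof.* Let $\mathcal U$ consist of the $K$-invariant members of $\Gamma_0(E)$. A function is invariant exactly when its envelope is, so $\mathcal U$ is admissible. If $u\in\mathcal U$ and $p\in\partial u(x)$, then $p\cdot(gx-x)\le u(gx)-u(x)=0$ for every $g$. Thus $(x,p)\in\mathcal A$.

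Conversely, given $(x,p)$, let $u\in\mathcal U$ be the indicator function of the closed convex hull of $Kx$. Then
$$G_u(x,p)=\sup_{g\in K}p\cdot(gx-x)=\tfrac12\Big(\|x-p\|^2-\inf_{g\in K}\|gx-p\|^2\Big).$$
Hence the union of the graphs is $\mathcal A$, and Theorem 3.1 gives the estimate. $\square$

For example, let the orthogonal group act by conjugation on symmetric $n\times n$ matrices, with the Frobenius norm. By Theobald's theorem [20], $\mathcal A$ consists of the pairs which are diagonal in a common orthonormal basis, both with nonincreasing entries. This set is thus a Lipschitz retract with a constant independent of $n$.

## 4 Stability of the Kantorovich dual with curvature bounds

Let $H$ be a separable Hilbert space and let $M>1$ be arbitrary. Denote by $\mathcal V_M$ the set of continuous $v:H\to\mathbb R$ such that $v-\frac1{2M}|\cdot|^2$ and $\frac M2|\cdot|^2-v$ are convex. For $\mu,\nu\in\mathcal P_2(H)$, consider
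$$\min_{v\in\mathcal V_M}\ \int v\,d\mu+\int v^*d\nu . \tag{4.1}$$
Curvature constraints of this kind are used to estimate transport maps by Hütter and Rigollet [11] and, with another objective, by Paty, d'Aspremont and Cuturi [18].

Lipschitz estimates are known for exact optimal plans when one of the two problems being compared has a Brenier potential in $\mathcal V_M$ [2, 14]. For a common source, their constant is $M$. With only a lower curvature bound, (4.1) becomes the dual of the metric extrapolation of Gallouët, Natale and Todeschi [10]. The estimates in [10, 12] for that problem need no regularity, but are only Hölder in at least one of the two measures. With both curvature bounds, the dependence is Lipschitz for all data.

**Theorem 4.1.** *For all $\mu,\nu\in\mathcal P_2(H)$, problem (4.1) has a solution $v$. The maps $T=\nabla v$ and $S=\nabla v^*$ are unique $\mu$-a.e. and $\nu$-a.e. respectively. Let $\tilde T,\tilde S$ correspond to $\tilde\mu,\tilde\nu$. For any random variables $X,Y,\tilde X,\tilde Y$ on one probability space, with laws $\mu,\nu,\tilde\mu,\tilde\nu$,*
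$$\mathbb E|T(X)-\tilde T(\tilde X)|^2+\mathbb E|S(Y)-\tilde S(\tilde Y)|^2\le M^2\big(\mathbb E|X-\tilde X|^2+\mathbb E|Y-\tilde Y|^2\big). \tag{4.2}$$
*If $\mu=\tilde\mu$, then*
$$\|T-\tilde T\|_{L^2(\mu)}\le\frac{M+1}2\,W_2(\nu,\tilde\nu). \tag{4.3}$$

The constant in (4.2) is the one obtained when a single $v\in\mathcal V_M$ is used for both sets of data. Refitting the potential does not increase it.

*Proof.* Put $c=\frac{M-1}{M+1}$. For $u\in\Gamma_0(H)$, define
$$v(a):=\frac{|a|^2}{2M}+c\,u_{1/M}\Big(\frac{M+1}{M}a\Big),\qquad \bar v(b):=\frac M2|b|^2-c\,u_M\big((M+1)b\big).$$
By Moreau's characterization of envelopes, $u\mapsto v$ is a bijection from $\Gamma_0(H)$ onto $\mathcal V_M$. If $(a,b)=\Lambda(x,p)$, then
$$x=\frac{Ma-b}{M-1},\qquad p=\frac{Mb-a}{M-1},\qquad x+p=a+b, \tag{4.4}$$
and (1.3) becomes
$$c\,G_u^M(x,p)=v(a)+\bar v(b)-a\cdot b .$$
This expression is nonnegative. It vanishes on $\Lambda(\operatorname{gr}\partial u)$, where $b$ takes every value in $H$ by Minty's theorem. Therefore $\bar v=v^*$, and
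$$\Lambda z_-=(a,\nabla v(a)),\qquad \Lambda z_+=(\nabla v^*(b),b).$$

It follows that (4.1) is equivalent to minimizing $\mathbb E\,G_u^M(Z)$ for $Z=\Lambda^{-1}(X,Y)$. Lemma 2.2 and Proposition 1.2 give existence and uniqueness. In $L^2(\Omega;H\times H)$, set
$$D:=(X-\tilde X,\ Y-\tilde Y),\qquad U:=\big(T(X)-\tilde T(\tilde X),\ S(Y)-\tilde S(\tilde Y)\big).$$
By (4.4), inequality (1.6) says that $(MD-U)\cdot(D+U)\ge0$. Equivalently,
$$\Big\|U-\frac{M-1}2D\Big\|\le\frac{M+1}2\|D\| . \tag{4.5}$$
The triangle inequality gives (4.2). For (4.3), take $X=\tilde X$, couple $Y$ and $\tilde Y$ optimally, and keep only the first component on the left of (4.5). $\square$

*Remark 4.2* (Sharpness). Equality holds in (4.2) when $X$ is centered, $\tilde X=0$ and $Y=\tilde Y=MX$. Indeed, $\frac M2|\cdot|^2$ solves both problems. For the first, its Fenchel-Young gap at $(X,Y)$ vanishes. For the second, every $v\in\mathcal V_M$ satisfies
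$$v(0)+\mathbb Ev^*(Y)\ge\frac1{2M}\mathbb E|Y-\nabla v(0)|^2\ge\frac1{2M}\mathbb E|Y|^2,$$
with equality for $v=\frac M2|\cdot|^2$.

If $\dim H\ge2$, the constant in (4.3) exceeds the best possible one by less than $1$. Put $m=M+1/M$, $r=2/m$ and $s=(M-1/M)/m$. The matrices
$$T^\pm=\begin{pmatrix}r&\pm s\\ \pm s&m-r\end{pmatrix}$$
have eigenvalues $M$ and $1/M$. Extend them by the identity on the orthogonal complement of the plane. They are the gradients of solutions of (4.1) for $\mu=\frac12(\delta_{e_1}+\delta_{-e_1})$ and $\nu^\pm=T^\pm_\#\mu$. We have $\|T^+-T^-\|_{L^2(\mu)}=2s$ and $W_2(\nu^+,\nu^-)\le2r$. So the constant in (4.3) cannot be smaller than $s/r=(M-1/M)/2$.
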